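\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gram}{gram}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Herm}{\mathbb{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
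\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{An Approximate Matrix S-Lemma for Any Number of Entrywise Weighted Norm Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a concave quadratic matrix inequality holds for all matrices that satisfy a list of norm bounds and linear equations. For real matrices subject to any zero pattern and any number of entrywise weighted spectral norm bounds centered at the origin, we give a linear matrix inequality (LMI) that is sufficient, and that becomes necessary when the bounds are multiplied by $\pi-1$. This factor is independent of the dimensions, the pattern and the number of bounds, and for this LMI it cannot be lowered to $1.8$. For complex matrices and constraints that act separately on blocks of size at most $d$, the best factor of the LMI lies between $d$ and $12d+2$. These guarantees assume that the columns of the admissible matrices span the whole space. For bounded uncertainty sets, the same multipliers give a necessary and sufficient condition for uniform robust stability against causal linear time-varying perturbations.
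\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} matrix S-lemma decides whether a quadratic matrix inequality (QMI) holds on a ball of matrices. Writing
\[
M[Z]\coloneqq\begin{bmatrix}I\\Z\end{bmatrix}^{*}\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{bmatrix}\begin{bmatrix}I\\Z\end{bmatrix},
\]
its normalized form reads as follows~\cite{vW2022,vW2023}; see also~\cite{Petersen}.

\begin{lemma}\label{lem:S}
For a real symmetric matrix $M$ of size $n+m$, the two statements below are equivalent:
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item $M\succcurlyeq\alpha\diag(I,-I)$ for some $\alpha\geqslant0$;
\item $M[Z]\succcurlyeq0$ for all $Z\in\R^{m\times n}$ with $\|Z\|\leqslant1$.
\end{enumerate}
\end{lemma}

\noindent Its counterpart for an equality constraint is the matrix Finsler lemma~\cite{vW2021}, which Meijer \emph{et al.}~\cite{Meijer} generalized by means of their unified non-strict Finsler lemma. These results turn robust and data-driven control problems into linear matrix inequalities (LMIs).

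Both lemmas concern a \emph{single} constraint on $Z$, whereas one usually knows several things about an uncertain matrix. The interconnection matrix of a network, for instance, has a known zero pattern, a bound on its norm, and further bounds on individual links or subnetworks. A common way to combine constraints is to give each its own multiplier and add the results~\cite{Bisoffi,Berberich}. The loss incurred in this way can be arbitrarily large, even in a fixed dimension.

\begin{example}\label{ex:one}
Let $D=\diag(1/s,1,s)$ with $s>1$, and suppose that $\|DZD^{-1}\|\leqslant1$ and $\|D^{-1}ZD\|\leqslant1$. Then $\|Z\|\leqslant1$, see Example~\ref{ex:two}. To certify $\|Z\|\leqslant\rho$ by adding the QMIs $Z^\top D^{\pm2}Z\preccurlyeq D^{\pm2}$, one needs $\alpha_1,\alpha_2\geqslant0$ with
\[I\preccurlyeq\alpha_1D^2+\alpha_2D^{-2}\preccurlyeq\rho^2I.\]
The middle entry gives $\alpha_1+\alpha_2\geqslant1$, and hence $\rho\geqslant s/\sqrt2$.
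\end{example}

An exact and tractable test cannot be expected, since the problem is already NP-hard for interval matrices. The relevant question is whether some LMI has a loss that stays bounded as the dimensions and the number of constraints grow.

Our main result answers this question affirmatively for real matrices under constraints
\begin{equation}\label{eq:hadamard}
\|W_k\circ Z\|\leqslant\gamma_k,\qquad k=1,\dots,K,
\end{equation}
where $\circ$ is the entrywise product, the weights $W_k$ are arbitrary, and $\gamma_k\geqslant0$. This class contains zero patterns, interval bounds, bounds on overlapping submatrices, diagonally scaled norm bounds, and all their combinations. If $M_{22}\preccurlyeq0$, as in the matrix Finsler lemma, and no row of $Z$ is forced to vanish, then our LMI loses at most a factor $\pi-1\approx2.14$ in the size of the uncertainty. For complex matrices, we treat norm bounds on general linear functions of $Z$. There the worst-case loss is proportional to the size of the blocks within which the constraints mix entries, and it again does not depend on $K$. We also identify the uncertainty for which the LMI is exact, and use this to characterize uniform robust stability against time-varying perturbations with any zero pattern and a norm bound.

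Section~\ref{sec:existing} reviews earlier results. Section~\ref{sec:main} states the main theorem and examines its sharpness. Applications follow in Section~\ref{sec:appl} and conclusions in Section~\ref{sec:concl}. The proofs are collected in the Appendix.

{\bf Notation.} The field $\F$ is $\R$ or $\C$, $A^*$ is the conjugate transpose, and $\Herm^n$ is the set of Hermitian $n$-by-$n$ matrices over $\F$. The norm $\|\cdot\|$ is the Hilbert space norm for vectors and the induced norm for matrices and operators. The vectors $e_i$ form the standard basis, $\one$ is the vector of ones, $\star$ completes a Hermitian matrix, and $\E$ denotes expectation. Hilbert spaces are over $\F$, with inner products that are linear in the second argument. For a Hilbert space $H$, scalar matrices act on $H^n$ in the obvious way. For $\bv\in H^n$ we set $\gram\bv=[\ip{v_j}{v_i}]_{ij}$, so that $\ip{\bv}{R\bv}=\tr(R\gram\bv)$.

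\section{Existing results}\label{sec:existing}
\subsection{The case of one constraint}
Lemma~\ref{lem:S} covers one norm bound. For one equality, an additional condition is needed.

\begin{lemma}[{\cite[Thm.~1]{Meijer}}]\label{lem:nsfl}
For real symmetric $M$ and $N$, the inequality $M+\alpha N\succcurlyeq0$ has a solution $\alpha\in\R$ if and only if
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item $x^\top Nx=0$ implies $x^\top Mx\geqslant0$, and
\item\label{F2} $Nx=0$ and $x^\top Mx=0$ together imply $Mx=0$.
\end{enumerate}
\end{lemma}

\noindent The matrix Finsler lemma derived from it in~\cite{Meijer} assumes $M_{22}\preccurlyeq0$ and concerns a constraint $N[Z]=0$ that reduces to the linear equation $N_{22}Z+N_{21}=0$.

\subsection{The case of several constraints}
For independent real intervals or full blocks, the matrix cube theorems~\cite{BN,BNR} provide LMIs that lose at most a factor $\pi/2$. They require the uncertainty set to be a Cartesian product, which excludes overlapping bounds. For an intersection of ellipsoids, the guarantee of the approximate S-lemma~\cite{BNR2} deteriorates as constraints are added. Recent work in data-driven control encloses a noise set in a single matrix ellipsoid~\cite{KS} or treats a generalized Frobenius norm bound~\cite{Huang}. The weighted norm bounds implied by two given ones are a subject of Hilbert space interpolation theory, see~\cite{Ameur}.

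Helton, Klep and McCullough~\cite{HKM} showed that inclusion between bounded solution sets of LMIs becomes a semidefinite program when scalar variables are replaced by matrices. Our LMI is a relaxation of this type. The loss of such relaxations is studied in~\cite{HKMS}, and in general it grows with the dimension. We know of no earlier dimension-free guarantee for~\eqref{eq:hadamard}, even for a general zero pattern with the single bound $\|Z\|\leqslant1$.

\section{Main results}\label{sec:main}
\subsection{A matrix S-lemma for many constraints}
Let $\cA_1,\dots,\cA_K$ be linear maps from $\F^{m\times n}$ to itself, let $\gamma_k\geqslant0$, and define
\[
\cZ\coloneqq\{Z\in\F^{m\times n}\mid\|\cA_k(Z)\|\leqslant\gamma_k,\ k=1,\dots,K\}.
\]
A constraint with $\gamma_k=0$ is a linear equation. We say that the constraints have \emph{block size $d$} if the row indices and the column indices can each be partitioned into groups of at most $d$ elements such that, for all $k$, each block of $\cA_k(Z)$ depends only on the same block of $Z$. Block size one is precisely~\eqref{eq:hadamard}, and every family has block size $\max\{m,n\}$.

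\begin{assumption}\label{ass}
The columns of the matrices in $\cZ$ span $\F^m$.
\end{assumption}

\noindent This holds if all $\gamma_k$ are positive. For~\eqref{eq:hadamard}, it says that no row of $Z$ is forced to vanish, and such rows can simply be deleted.

The multipliers are defined jointly for all constraints. Let $\cD$ be the set of $(Q,R)\in\Herm^m\times\Herm^n$ for which there are finitely many $S_{kl}\in\F^{m\times m}$ and $T_{kl}\in\F^{n\times n}$ with
\begin{subequations}\label{eq:D}
\begin{gather}
\sum_{k,l}S_{kl}^*\cA_k(Z)T_{kl}=QZ\quad\text{for all }Z\in\F^{m\times n},\label{eq:Da}\\
\sum_{k,l}\gamma_kS_{kl}^*S_{kl}\preccurlyeq Q,\qquad\sum_{k,l}\gamma_kT_{kl}^*T_{kl}\preccurlyeq R.\label{eq:Db}
\end{gather}
\end{subequations}
If the vector $c_{kl}$ lists the entries of $S_{kl}$ and $T_{kl}$, the sums in~\eqref{eq:D} are linear in the positive semidefinite matrices $\sum_lc_{kl}c_{kl}^*$. Hence, $\cD$ has an LMI description of polynomial size.

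\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $M\in\Herm^{n+m}$, and consider the statements
\begin{enumerate}[label=(M\arabic*),leftmargin=*]
\item\label{M1} $M\succcurlyeq\diag(R,-Q)$ for some $(Q,R)\in\cD$;
\item\label{M2} $M[Z]\succcurlyeq0$ for all $Z\in\cZ$;
\item\label{M3} $M[Z]\succcurlyeq0$ for all $Z\in\vartheta\cZ$.
\end{enumerate}
Then \ref{M1} implies \ref{M2}. If $M_{22}\preccurlyeq0$, then \ref{M3} implies \ref{M1} in each of the following cases:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item\label{real} $\F=\R$, the constraints have the form~\eqref{eq:hadamard}, and $\vartheta=\pi-1$;
\item\label{complex} $\F=\C$, the constraints have block size $d$, and $\vartheta=12d+2$.
\end{enumerate}
\end{theorem}

\noindent Assumption~\ref{ass} cannot be omitted. For $m=n=1$, $\cZ=\{0\}$ and $M=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, \ref{M3} holds and \ref{M1} does not. This is the failure of the coupling condition~\ref{F2} for $N=\diag(0,1)$.

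The proof has two steps. The first determines what \ref{M1} means. For a Hilbert space $H$, let $\cZ(H)$ be the set of $m$-by-$n$ matrices $\bZ=[Z_{ij}]$ of bounded operators on $H$ with $\|\cA_k(\bZ)\|\leqslant\gamma_k$ for all $k$. Here $\cA_k$ forms the same linear combinations of entries as before, and the norm is that of an operator from $H^n$ to $H^m$.

\begin{theorem}\label{thm:exact}
Let Assumption~\ref{ass} hold and let $M\in\Herm^{n+m}$. Then \ref{M1} is equivalent to each of the following:
\begin{enumerate}[label=(O\arabic*),leftmargin=*]
\item\label{O1} for every Hilbert space $H$, $\ip{\bx}{M\bx}\geqslant0$ whenever $\bx=(\bv,\bZ\bv)$ with $\bv\in H^n$ and $\bZ\in\cZ(H)$;
\item\label{O2} the same holds for $H=\F^{n+m}$.
\end{enumerate}
\end{theorem}

\noindent Theorem~\ref{thm:exact} adapts~\cite{HKM} and the factorization of completely bounded maps~\cite{Paulsen} to QMIs. The second step, which is the new ingredient, is a Grothendieck-type inequality that passes from operator entries back to scalar entries (Lemma~\ref{lem:round}). Its proof borrows the tensor powers of Krivine~\cite{Krivine}, the error estimate of Alon and Naor~\cite{AN}, the polar factor rounding of~\cite{BKS}, and the spherical averaging of~\cite{HKMS}.

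\subsection{Discussion}
In case~\ref{real}, diagonal multipliers suffice and the LMI becomes much smaller.

\begin{proposition}\label{prop:diag}
Let $\F=\R$, let the constraints have the form~\eqref{eq:hadamard}, and let Assumption~\ref{ass} hold. Then \ref{M1} holds if and only if there are $q\in\R^m$, $r\in\R^n$ and matrices $X_k\in\Herm^m$, $Y_k\in\R^{m\times n}$, $V_k\in\Herm^n$ such that, for all $i,j,k$,
\begin{equation}\label{eq:small}
\begin{gathered}
M\succcurlyeq\diag(r,-q),\qquad\begin{bmatrix}X_k&Y_k\\\star&V_k\end{bmatrix}\succcurlyeq0,\\
\textstyle\sum_kW_k\circ Y_k=q\one^\top,\\
\textstyle\sum_k\gamma_k(X_k)_{ii}\leqslant q_i,\qquad\sum_k\gamma_k(V_k)_{jj}\leqslant r_j.
\end{gathered}
\end{equation}
If all off-diagonal entries of $M$ are non-positive, then \ref{M1} and \ref{M2} are equivalent.
\end{proposition}

\noindent The reduction reflects the automatic complete boundedness of module maps~\cite{Smith}, and the sign condition is familiar from quadratic programming~\cite{KK}. For a zero pattern together with $\|Z\|\leqslant1$, only one triple $(X,Y,V)$ remains in~\eqref{eq:small}, and the equation reads $Y_{ij}=q_i$ at the positions where $Z_{ij}$ may be non-zero.

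\begin{example}\label{ex:two}
In Example~\ref{ex:one}, the weights are $W_1=[D_{ii}/D_{jj}]$ and $W_2=W_1^\top$. The matrix $Y=[D_{ii}D_{jj}/(D_{ii}^2+D_{jj}^2)]$ is a scaled Cauchy matrix and thus positive semidefinite. Its diagonal entries are $1/2$, and $(W_1+W_2)\circ Y=\one\one^\top$. Hence,~\eqref{eq:small} holds for $M=\diag(I,-I)$ with $X_k=Y_k=V_k=Y$ and $q=r=\one$. This certifies $\|Z\|\leqslant1$ for every $s$.
\end{example}

The next result limits how far Theorem~\ref{thm:main} can be improved.

\begin{proposition}\label{prop:lower}
Consider problems that satisfy Assumption~\ref{ass} and $M_{22}\preccurlyeq0$. The implication from \ref{M3} to \ref{M1} fails for some such problem in each of these settings:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item\label{L1} $\F=\R$, block size one, and $\vartheta=1.8$;
\item\label{L2} $\F=\C$, block size $d$, and any $0<\vartheta<d$;
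\item\label{L3} $\F=\R$, block size two, and any $\vartheta>0$.
\end{enumerate}
Moreover, let $1\leqslant\vartheta<\pi/2$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm for real problems of block size one with rational data accepts whenever \ref{M3} holds and rejects whenever \ref{M2} fails.
\end{proposition}

\noindent Thus, the best factor in case~\ref{real} lies between $1.8$ and $\pi-1$, and exceeds the matrix cube constant $\pi/2$. The linear growth in case~\ref{complex} is of the right order, and the complex field is needed there. The example for~\ref{L1} is modeled on the Davie--Reeds bound for Grothendieck's constant~\cite{Reeds}. The final assertion is a direct consequence of~\cite{BN,BRS}.

Constraints with different centers cost a further constant.

\begin{corollary}\label{cor:centers}
Let Assumption~\ref{ass} hold, let $M_{22}\preccurlyeq0$, and consider case~\ref{real} or~\ref{complex}. Given $C_k\in\F^{m\times n}$, let
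\[\mathcal{C}_\rho\coloneqq\{Z\mid\|\cA_k(Z)-C_k\|\leqslant\rho\gamma_k,\ k=1,\dots,K\}.\]
Let $Z_0\in\mathcal{C}_1$ and $T=\left[\begin{smallmatrix}I&0\\Z_0&2I\end{smallmatrix}\right]$. If $T^*MT$ satisfies \ref{M1}, then $M[Z]\succcurlyeq0$ on $\mathcal{C}_1$. If $M[Z]\succcurlyeq0$ on $\mathcal{C}_{2\vartheta+1}$, then $T^*MT$ satisfies \ref{M1}.
\end{corollary}

\noindent Here each bound is enlarged about its own center. When $\mathcal{C}_1$ is thin, this is a weaker guarantee than a dilation of $\mathcal{C}_1$ itself.

Two bounds $\|A_kZB_k-C_k\|\leqslant1$ with \emph{arbitrary} real square weights are a special case. Indeed, two positive semidefinite matrices can be diagonalized by one congruence. Applying this to the $A_k^\top A_k$ and to the $B_kB_k^\top$ yields a substitution $Z=UZ'V$ after which the weights are diagonal. The factor is then $2\pi-1$, or $\pi-1$ if $C_1=C_2=0$.

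\section{Applications}\label{sec:appl}
\subsection{An exact test for time-varying perturbations}
Let $\F=\R$ and let $G$ be a stable, causal, finite-dimensional, linear time-invariant discrete-time system with $m$ inputs and $n$ outputs. Let $\ell_2$ be the space of real square summable sequences on $\{0,1,\dots\}$. We call $G$ \emph{uniformly robustly stable} if the operators $I-G\Delta$, for causal $\Delta\in\cZ(\ell_2)$, have inverses on $\ell_2^n$ with a common norm bound.

\begin{theorem}\label{thm:ltv}
Let $\cZ$ be bounded. Then $G$ is uniformly robustly stable if and only if some $(Q,R)\in\cD$ satisfies
\begin{equation}\label{eq:fdi}
G(z)^*RG(z)\prec Q\quad\text{for all }|z|=1.
\end{equation}
\end{theorem}

\noindent The Kalman--Yakubovich--Popov lemma converts~\eqref{eq:fdi} into an LMI. Exact tests of this kind are known for block-diagonal perturbations~\cite{Shamma,MT,DP} and for entrywise bounded ones~\cite{DAndrea}, and our proof uses their concatenation argument. A related similarity theorem for operator spaces is given in~\cite{SS}. Theorem~\ref{thm:ltv} allows any linear maps $\cA_k$. For example, it covers a network whose links are uncertain operators on a given graph, with one bound on the gain of the whole interconnection.

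\subsection{Robust state feedback}
Consider $x^+=Ax+Bu$ with $n$ states and $m-n$ inputs, where $[A\ B]^\top$ lies in $\Theta+\cZ$ for a nominal matrix $\Theta$. We say that a gain $F$ \emph{qu}\emph{adratically stabilizes} a set of systems if there is $P\succ0$ with $P-(A+BF)P(A+BF)^\top\succcurlyeq I$ on that set.

\begin{corollary}\label{cor:synth}
Let $\cZ$ be given by real constraints~\eqref{eq:hadamard} and satisfy Assumption~\ref{ass}. Consider the LMI
\begin{equation}\label{eq:synth}
\begin{bmatrix}\diag(P-I-R,\,Q)&\begin{bmatrix}\Theta^\top\\I\end{bmatrix}\begin{bmatrix}P\\L\end{bmatrix}\\\star&P\end{bmatrix}\succcurlyeq0
\end{equation}
in $P$, $L$ and $(Q,R)\in\cD$. For each solution, $F=LP^{-1}$ quadratically stabilizes $\Theta+\cZ$. If some gain quadratically stabilizes $\Theta+(\pi-1)\cZ$, then~\eqref{eq:synth} has a solution.
\end{corollary}

\noindent Bisection on the scale of $\cZ$ therefore recovers at least $46\%$ of the largest uncertainty level that linear state feedback can stabilize quadratically, for networks of any size and topology.

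\section{Conclusions}\label{sec:concl}
For concave QMIs, one LMI handles any zero pattern and any number of centered, entrywise weighted norm bounds with a loss of at most $\pi-1$, once rows forced to vanish are removed. For complex matrices, its worst-case loss is proportional to the block size of the constraints. Three questions remain open here: the exact constant between $1.8$ and $\pi-1$; whether another LMI gives a dimension-free factor for real constraints of block size two; and, for constraints with different centers, what can be guaranteed relative to the intersection itself.

\section*{Appendix}
\subsection{Two auxiliary lemmas}
Call a pair of row and column partitions \emph{admissible} if each block of every $\cA_k(Z)$ depends only on the same block of $Z$. The trivial partitions, with one group each, are always admissible.

\begin{lemma}\label{lem:comp}
Let $\bZ\in\cZ(H)$, and let $H_1,H_2$ be Hilbert spaces. Let $E_i,F_j\colon H_2\to H\otimes H_1$ be contractions that depend only on the groups of $i$ and $j$ in admissible partitions. Then $\bZ'=[E_i^*(Z_{ij}\otimes I)F_j]$ belongs to $\cZ(H_2)$.
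\end{lemma}
\begin{proof}
By admissibility,
\[\cA_k(\bZ')=\diag(E_i)^*\,(\cA_k(\bZ)\otimes I)\,\diag(F_j),\]
and the outer factors are contractions.
\end{proof}

Let $\cK$ be the set of pairs $(V,W)\in\Herm^n\times\Herm^m$ such that $V=\gram\bv$ and $W\preccurlyeq\gram(\bZ\bv)$ for some $H$, $\bv\in H^n$ and $\bZ\in\cZ(H)$. Taking direct sums shows that $\cK$ is a convex cone.

\begin{lemma}\label{lem:cone}
The cone $\cK$ has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item\label{K1} If $\bv\in H^n$, $\bw\in H^m$ and $(\gram\bv,\gram\bw)\in\cK$, then $\bw=\bZ\bv$ for some $\bZ\in\cZ(H)$.
\item\label{K2} If $\cZ$ is bounded, then $\cK$ is closed.
\item\label{K3} $(Q,R)\in\cD$ if and only if $\tr RV\geqslant\tr QW$ on $\cK$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{K1} Let $H'$, $\bv'$ and $\bZ'$ witness the membership in $\cK$. The relations between the Gram matrices give contractions $F\colon H\to H'$ and $E^*\colon H'\to H$ with $Fv_j=v_j'$ and $E^*(\bZ'\bv')_i=w_i$. Take $\bZ=[E^*Z'_{ij}F]$ and use Lemma~\ref{lem:comp}.

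\ref{K2} By~\ref{K1}, all of $\cK$ is obtained with $H=\F^{n+m}$. Since $\cZ$ is bounded, the $\cA_k$ have no common non-zero kernel element, so $\cZ(H)$ is compact. As $\|\bv\|^2=\tr V$, the witnesses of a convergent sequence in $\cK$ have a convergent subsequence.

\ref{K3} Let $(Q,R)\in\cD$ and $\bw=\bZ\bv$. By linearity,~\eqref{eq:Da} also holds for operator entries. Thus,
\begin{align*}
2\ip{\bw}{Q\bw}&=2\re\textstyle\sum_{k,l}\ip{S_{kl}\bw}{\cA_k(\bZ)T_{kl}\bv}\\
&\leqslant\textstyle\sum_{k,l}\gamma_k(\|S_{kl}\bw\|^2+\|T_{kl}\bv\|^2)\\
&\leqslant\ip{\bw}{Q\bw}+\ip{\bv}{R\bv}.
\end{align*}
Since $Q\succcurlyeq0$, this gives $\tr RV\geqslant\tr QW$ on $\cK$.

Conversely, suppose that this inequality holds. Then $Q\succcurlyeq0$, because $(0,W)\in\cK$ for all $W\preccurlyeq0$. Consider variables $U\in\Herm^m$, $V\in\Herm^n$ and $\bY=[Y_{ij}]$ with $Y_{ij}\in\F^{m\times n}$, and put
\[
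L_k=\begin{bmatrix}\gamma_kI_m\otimes U&-\cA_k(\bY)\\\star&\gamma_kI_n\otimes V\end{bmatrix}.
\]
Call $(U,V,\bY)$ feasible if $U,V\succcurlyeq0$, if $L_k\succcurlyeq0$ whenever $\gamma_k>0$, and if $\cA_k(\bY)=0$ whenever $\gamma_k=0$. With $\ba=(e_1,\dots,e_m)\in(\F^m)^m$ and $\bb=(e_1,\dots,e_n)\in(\F^n)^n$, define
\[
\ell=\ip{\ba}{(Q\otimes U)\ba}+\ip{\bb}{(R\otimes V)\bb}-2\re\ip{\ba}{Q\bY\bb}.
\]
For a feasible triple with $U,V\succ0$, the matrix $\bZ=[U^{-1/2}Y_{ij}V^{-1/2}]$ lies in $\cZ(\F^{n+m})$ after its entries are padded with zeros. Setting $u_i=U^{1/2}e_i$ and $v_j=V^{1/2}e_j$, we get
\begin{align*}
\ell&=\ip{\bu}{Q\bu}+\ip{\bv}{R\bv}-2\re\ip{\bu}{Q\bZ\bv}\\
&\geqslant\ip{\bu-\bZ\bv}{Q(\bu-\bZ\bv)}\geqslant0.
\end{align*}
Adding $\varepsilon I$ to $U$ and $V$ and letting $\varepsilon\downarrow0$ shows that $\ell\geqslant0$ for every feasible triple.

The triple $(I,I,0)$ satisfies the equations, and satisfies the inequalities strictly. By semidefinite duality, there are $\Xi,\Xi',\Gamma_k\succcurlyeq0$ with
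\begin{equation}\label{eq:farkas}
\ell=\tr\Xi U+\tr\Xi'V+\textstyle\sum_k\tr\Gamma_kL_k
\end{equation}
for all $(U,V,\bY)$. For $\gamma_k=0$, we have written the free multiplier of the equation as the off-diagonal block of a positive semidefinite $\Gamma_k$, which is always possible.

Factor $\Gamma_k=\sum_lc_{kl}c_{kl}^*$ and write $c_{kl}=(S_{kl}\ba,T_{kl}\bb)$. Note that $\ip{\ba}{(X\otimes Y)\bb}=\sum_{i,j}X_{ij}Y_{ij}$, and similarly for the pairs $(\ba,\ba)$ and $(\bb,\bb)$. Comparing the terms in $U$ and $V$ in~\eqref{eq:farkas} gives~\eqref{eq:Db}. Taking $U=0$, $V=0$ and $\bY=Z\otimes Y$ with arbitrary $Y$ gives~\eqref{eq:Da}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
Lemma~\ref{lem:cone}\ref{K3} shows that \ref{M1} implies \ref{O1}, which contains \ref{O2}. Suppose that \ref{O2} holds, and let
\[\mathcal{X}=\{X\in\Herm^{n+m}\mid(X_{11},X_{22})\in\cK\}.\]
Every positive semidefinite $X\in\mathcal{X}$ is the Gram matrix of some $\bx=(\bv,\bw)$ with components in $\F^{n+m}$. By Lemma~\ref{lem:cone}\ref{K1} and \ref{O2}, $\tr MX\geqslant0$.

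By Assumption~\ref{ass}, some finite sum of pairs $(vv^*,Zvv^*Z^*)$ with $Z\in\cZ$ has two positive definite components. Hence, $\mathcal{X}$ meets the interior of the positive semidefinite cone. The dual of the intersection of these two cones is therefore the sum of their duals~\cite[Cor.~16.4.2]{Rock}, so $M\succcurlyeq N$ for some $N$ in the dual cone of $\mathcal{X}$. Since $X_{12}$ is unconstrained, $N=\diag(R,-Q)$, and $(Q,R)\in\cD$ by Lemma~\ref{lem:cone}\ref{K3}.\hfill\qed

\subsection{Proof of Theorem~\ref{thm:main}}
Define $h(u,v)=\sup_{Z\in\cZ}\re u^*Zv\in[0,\infty]$. Linear maps on $H$ are applied to tuples componentwise.

\begin{lemma}\label{lem:round}
Consider case~\ref{real} or~\ref{complex}, and let $H=\F^N$, where $N$ is at least the block size. There is a random linear functional $\lambda$ on $H$ with $\E\,\overline{\lambda(a)}\lambda(b)=\ip{a}{b}$ such that
\begin{equation}\label{eq:round}
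\re\ip{\bu}{\bZ\bv}\leqslant\vartheta\,\E\,h(\lambda\bu,\lambda\bv)
\end{equation}
for all $\bu\in H^m$, $\bv\in H^n$ and $\bZ\in\cZ(H)$.
\end{lemma}

\begin{proof}
We write $\bar h=\E\,h(\lambda\bu,\lambda\bv)$.

{\bf Case~\ref{real}:} Let $\lambda=\ip{\xi}{\cdot}$ for a standard Gaussian vector $\xi$. Write $u_i=\sigma_ia_i$ and $v_j=\tau_jb_j$ with unit vectors $a_i,b_j$ and $\sigma_i,\tau_j\geqslant0$. By Lemma~\ref{lem:comp}, the scalars $z_{ij}=\ip{a_i}{Z_{ij}b_j}$ form a matrix in $\cZ$. With $p_{ij}=\sigma_iz_{ij}\tau_j$, we have $\ip{\bu}{\bZ\bv}=\sum_{i,j}p_{ij}$.

The variables $g_i=\lambda(a_i)$ and $g_j'=\lambda(b_j)$ are standard Gaussians with correlation $\rho_{ij}=\ip{a_i}{b_j}$. For such a pair,
\[
\E|gg'|=\frac2\pi\Big(\sqrt{1-\rho^2}+\rho\arcsin\rho\Big)=\frac2\pi+\sum_{l\geqslant1}c_l\rho^{2l}.
\]
The derivative of this function is $(2/\pi)\arcsin\rho$, so $c_l\geqslant0$. Evaluation at $\rho=1$ gives $\sum_lc_l=1-2/\pi$.

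We bound $\bar h$ from below in two ways. First, the random matrix $[\operatorname{sign}(g_i)z_{ij}\operatorname{sign}(g_j')]$ lies in $\cZ$ by Lemma~\ref{lem:comp}. Hence,
\begin{equation}\label{eq:first}
\bar h\geqslant\frac2\pi\sum_{i,j}p_{ij}+\sum_{l\geqslant1}c_l\sum_{i,j}p_{ij}\rho_{ij}^{2l}.
\end{equation}
The last term can be negative, since the $p_{ij}$ may have either sign. Second, Lemma~\ref{lem:comp} with the unit vectors $-a_i^{\otimes(2l-1)}$ and $b_j^{\otimes(2l-1)}$ shows that the constant matrix $[-\rho_{ij}^{2l-1}z_{ij}]$ lies in $\cZ$. Since $\E g_ig_j'=\rho_{ij}$,
\begin{equation}\label{eq:second}
\bar h\geqslant-\sum_{i,j}p_{ij}\rho_{ij}^{2l},\qquad l\geqslant1.
\end{equation}
Multiplying~\eqref{eq:second} by $c_l$, summing over $l$ and adding~\eqref{eq:first} cancels the last term. We obtain $(2-2/\pi)\bar h\geqslant(2/\pi)\sum_{i,j}p_{ij}$, which is~\eqref{eq:round} with $\vartheta=\pi-1$.

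{\bf Case~\ref{complex}:} Let $r=3d$. Let $\Omega\in\C^{r\times N}$ have independent centered circular Gaussian entries of variance $1/r$, and let $\zeta$ be independent of $\Omega$ and uniform on the unit sphere of $\C^r$. The functional $\lambda=\sqrt r\,\zeta^*\Omega$ has the required covariance.

Adding the constraint $\|Z\|\leqslant\|\bZ\|$ preserves the block size, keeps $\bZ$ admissible and does not increase $h$. We may therefore assume that $\cZ$ is bounded, and then that $\bZ$ maximizes $\re\ip{\bu}{\bZ\bv}$ over $\cZ(H)$. Denote the maximum by $\eta$.

\emph{Step 1: from $H$ to $\C^r$.} Choose isometries $J_i,J_j'\colon\C^d\to H$ that depend only on the groups of $i$ and $j$, such that $u_i=J_i\tilde u_i$ and $v_j=J_j'\tilde v_j$ for some $\tilde u_i,\tilde v_j$. Put $\tilde Z_{ij}=J_i^*Z_{ij}J_j'$. Take polar decompositions $\Omega J_i=O_iP_i$ and $\Omega J_j'=O_j'P_j'$, with isometries $O_i,O_j'$ and $P_i,P_j'\succcurlyeq0$.

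All $P_i$ and $P_j'$ have the same unitarily invariant distribution, with
\[
\E P=cI,\quad\E P^2=I,\quad\tfrac1d\E\tr P^4=1+\tfrac dr=\tfrac43,
\]
for some $c\in(0,1)$. For a uniformly chosen eigenvalue $s$ of $P$, H\"older's inequality gives $1=\E s^2\leqslant(\E s)^{2/3}(\E s^4)^{1/3}$. Thus, $c^2\geqslant3/4$.

By Lemma~\ref{lem:comp}, $\bZ'=[O_i\tilde Z_{ij}O_j'^*]$ lies in $\cZ(\C^r)$. With $\Xi_i=P_i-cI$ and $\Xi_j'=P_j'-cI$, which have mean zero,
\[
\E\re\ip{\Omega\bu}{\bZ'\Omega\bv}=c^2\eta+\re\sum_{i,j}\E\,\tilde u_i^*\Xi_i\tilde Z_{ij}\Xi_j'\tilde v_j.
\]
Since $\E\Xi_i^2=(1-c^2)I$, the map $E_i=(1-c^2)^{-1/2}\Xi_iJ_i^*$ is a contraction from $H$ into the Hilbert space of square integrable $\C^d$-valued random variables. So is $F_j=(1-c^2)^{-1/2}\Xi_j'J_j'^*$. By Lemma~\ref{lem:comp}, the last sum equals $(1-c^2)\ip{\bu}{\bZ''\bv}$ for some $\bZ''\in\cZ(H)$. As $-\bZ''\in\cZ(H)$ too, the maximality of $\eta$ gives
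\begin{equation}\label{eq:step1}
\E\re\ip{\Omega\bu}{\bZ'\Omega\bv}\geqslant(2c^2-1)\eta\geqslant\eta/2.
\end{equation}

\emph{Step 2: from $\C^r$ to $\C$.} Fix $\Omega$, and let $u=\lambda\bu$ and $v=\lambda\bv$. The matrix $Z_\zeta=[\zeta^*Z'_{ij}\zeta]$ lies in $\cZ$. By convexity, so does its mean $Z_{\mathrm{av}}=[\tr Z'_{ij}/r]$. The identity
\[\E_\zeta\,\zeta\zeta^*X\zeta\zeta^*=\frac{X+(\tr X)I}{r(r+1)}\]
yields
\[
\ip{\Omega\bu}{\bZ'\Omega\bv}=(r+1)\,\E_\zeta\,u^*Z_\zeta v-r\,\E_\zeta\,u^*Z_{\mathrm{av}}v.
\]
Since $\cZ=-\cZ$, the real part is at most $(2r+1)\E_\zeta h(u,v)$. Averaging over $\Omega$ and using~\eqref{eq:step1}, we find $\eta\leqslant(12d+2)\bar h$.
\end{proof}

We can now prove the theorem. The implication from \ref{M1} to \ref{M2} is the case $H=\F$ of Theorem~\ref{thm:exact}. Suppose that $M_{22}\preccurlyeq0$ and that \ref{M3} holds. We verify \ref{O2}, padding $H$ with zero coordinates if its dimension is less than $d$.

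Let $\bx=(\bv,\bw)$ with $\bw=\bZ\bv$, and put $\bu=-M_{21}\bv-M_{22}\bw$. With $\lambda$ from Lemma~\ref{lem:round}, let $x=(v,w)=\lambda\bx$ and $u=\lambda\bu$. For $Z\in\cZ$, let $y=\vartheta Zv-w$. Then
\begin{align*}
0\leqslant v^*M[\vartheta Z]v&=x^*Mx-2\re u^*y+y^*M_{22}y\\
&\leqslant x^*Mx+2\re u^*w-2\vartheta\re u^*Zv.
\end{align*}
Hence, $2\vartheta h(u,v)\leqslant x^*Mx+2\re u^*w$. Taking expectations and using~\eqref{eq:round} gives
\[2\re\ip{\bu}{\bw}\leqslant\ip{\bx}{M\bx}+2\re\ip{\bu}{\bw}.\]
Thus, \ref{O2} holds, and \ref{M1} follows from Theorem~\ref{thm:exact}.\hfill\qed

\subsection{Proof of Proposition~\ref{prop:diag}}
{\bf Sufficiency:} Write the $k$-th block matrix in~\eqref{eq:small} as $\sum_l(s_{kl},t_{kl})(s_{kl},t_{kl})^\top$. Then $S_{kl}=\diag(s_{kl})$ and $T_{kl}=\diag(t_{kl})$ satisfy~\eqref{eq:D} with $Q=\diag(q)$ and $R=\diag(r)$.

{\bf Necessity:} For block size one, the contractions in the proof of Lemma~\ref{lem:cone}\ref{K1} can be chosen separately for each index. Its conclusion therefore holds as soon as $\gram\bv$ and $\gram\bw$ have the same diagonals as the components of a pair in $\cK$. Consequently, the proof of Theorem~\ref{thm:exact} remains valid when all matrices with zero diagonal are added to $\mathcal{X}$. It then produces $(Q,R)\in\cD$ with $Q=\diag(q)$ and $R=\diag(r)$.

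Let $s_{kl}$ and $t_{kl}$ be the diagonals of the matrices in~\eqref{eq:D}, and define the block matrices by the sums above. The $(i,j)$ entry of~\eqref{eq:Da} for $Z=e_ie_j^\top$ gives the equation in~\eqref{eq:small}. The diagonal entries of~\eqref{eq:Db} imply the scalar inequalities.

{\bf Exactness:} Suppose that \ref{M2} holds and that the off-diagonal entries of $M$ are non-positive. Given $\bx=(\bv,\bZ\bv)$, let $x=(v,w)$ be the vector of the norms of its components. By the strengthened Lemma~\ref{lem:cone}\ref{K1} with $H=\R$, we have $w=Zv$ for some $Z\in\cZ$. The Cauchy--Schwarz inequality gives $\ip{\bx}{M\bx}\geqslant x^\top Mx\geqslant0$, and Theorem~\ref{thm:exact} applies.\hfill\qed

\subsection{Proof of Proposition~\ref{prop:lower}}
{\bf Item~\ref{L1}:} For $\varepsilon>0$, consider the bounded continuous function
\[f(t)=\max\Big\{\frac23,\frac1{\max\{|t|,\varepsilon\}}\Big\}-\frac13\geqslant\frac13.\]
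Let $g$ be standard Gaussian. As $\varepsilon\downarrow0$,
\begin{align*}
\E(f(g)+\tfrac13)^{-1}&\to\E\min\{|g|,\tfrac32\}=0.739\ldots,\\
\E g^2f(g)&\to\E\max\{|g|,\tfrac23g^2\}-\tfrac13=0.553\ldots.
\end{align*}
Fix $\varepsilon$ such that these expectations are less than $3/4$ and $0.555$, respectively. For large $N$, the same holds with $g$ replaced by $\sqrt N\ip{a}{\xi}$, where $a$ is uniform on the unit sphere of $\R^N$ and $\xi$ is any unit vector.

By the uniform law of large numbers on the sphere, there are unit vectors $a_1,\dots,a_n\in\R^N$ with the following property. For each unit vector $\xi$, the vector $v$ with entries $v_i=\sqrt N\ip{a_i}{\xi}$ and the matrix $R_\xi=\diag(f(v_i))$ satisfy
\begin{equation}\label{eq:DR}
\tfrac1n\one^\top(R_\xi+\tfrac13I)^{-1}\one<\tfrac34,\quad v^\top R_\xi v<0.555\|v\|^2.
\end{equation}
Let $\mathcal{S}=\{(\ip{a_i}{\xi})_i\mid\xi\in\R^N\}$. By compactness, there are $R_1,\dots,R_K$ among the $R_\xi$ such that each $v\in\mathcal{S}$ satisfies $v^\top R_kv\leqslant0.555\|v\|^2$ for some $k$. Define $\cZ\subset\R^{n\times n}$ by
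\[\|R_k^{-1/2}ZR_k^{-1/2}\|\leqslant1,\qquad k=1,\dots,K,\]
which has the form~\eqref{eq:hadamard}. Define $M$, for $x=(v,w)$, by
\[x^\top Mx=0.9995\|v\|^2-v^\top w+\kappa\operatorname{dist}(v,\mathcal{S})^2.\]
For $v\in\mathcal{S}$ and $Z\in1.8\,\cZ$, we have $v^\top Zv\leqslant0.999\|v\|^2$. By compactness of $\cZ$ and of the unit sphere, \ref{M3} holds for large $\kappa$.

Now let $Z_0=\frac4{3n}\one\one^\top-\frac13I$. By~\eqref{eq:DR} and $f\geqslant1/3$, we have $-R_k\preccurlyeq Z_0\preccurlyeq R_k$, so $Z_0\in\cZ$. Lemma~\ref{lem:comp} gives $\bZ=[(Z_0)_{ij}a_ia_j^\top]\in\cZ(\R^N)$. Since $Z_0\one=\one$, the tuple $\bv=(a_1,\dots,a_n)$ satisfies $\bZ\bv=\bv$. Each of its $N$ coordinate slices lies in $\mathcal{S}$. Hence, $\ip{\bx}{M\bx}=-0.0005\,n<0$ for $\bx=(\bv,\bv)$, and \ref{M1} fails by Theorem~\ref{thm:exact}.

{\bf Item~\ref{L2}:} Let $m=n=d$ and $\vartheta<\rho<d$. Impose $\|aa^*Zbb^*\|\leqslant1$ for all $a,b$ in a finite net of the unit sphere, fine enough that $\|Z\|\leqslant\rho/\vartheta$ on $\cZ$. Then $M=\diag(\rho^2I,-I)$ satisfies \ref{M3}. The matrix $\bZ=[e_ie_j^\top]$ lies in $\cZ(\C^d)$, because $a^*\bZ b=\bar ab^\top$ has norm one. For $\bv=(e_1,\dots,e_d)$ we have $\bZ\bv=d\,\bv$, so \ref{O1} fails.

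{\bf Item~\ref{L3}:} Let $m=n=2$ and impose $\|Z\|\leqslant1$ and $Z-Z_{11}I=0$. Let $M_{11}=M_{22}=0$ and let $M_{12}\neq0$ be skew-symmetric. Then $M[Z]=0$ on $\vartheta\cZ$. If \ref{M1} held, then $R\succcurlyeq0$ would force $R=0$ and thus $M_{12}=0$.

{\bf Hardness:} By~\cite[Thm.~1.3]{BRS}, it is NP-hard to approximate $\omega=\max_{z\in\{-1,1\}^n}z^\top Pz$, for $P\succcurlyeq0$, within any fixed factor less than $\pi/2$. Adding $(\varepsilon\tr P/n)I$ to $P$ changes $\omega$ by at most $\varepsilon\omega$, so we may take $P\succ0$. Let $\cZ$ be given by $|Z_{ij}|\leqslant1$, and let $M[Z]=tP^{-1}-(Z+Z^\top)/2$. Then \ref{M3} says that $t\,v^\top P^{-1}v\geqslant\vartheta(\sum_i|v_i|)^2$ for all $v$, that is, $t\geqslant\vartheta\omega$. Likewise, \ref{M2} says that $t\geqslant\omega$. Bisection over $t$ with the supposed algorithm would approximate $\omega$ within $\vartheta(1+\varepsilon)$.\hfill\qed

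\subsection{Proof of Corollary~\ref{cor:centers}}
The triangle inequality gives $\mathcal{C}_1\subset Z_0+2\cZ$ and $Z_0+2\vartheta\cZ\subset\mathcal{C}_{2\vartheta+1}$. Moreover, $(T^*MT)[Z]=M[Z_0+2Z]$ and $(T^*MT)_{22}=4M_{22}$. Apply Theorem~\ref{thm:main} to $T^*MT$.\hfill\qed

\subsection{Proof of Theorem~\ref{thm:ltv}}
{\bf Sufficiency:} By~\eqref{eq:fdi}, $Q\succ0$. Adding a small multiple of $I$ to $R$, we may assume $R\succ0$. Then $\|R^{1/2}GQ^{-1/2}\|<1$, while $\|Q^{1/2}\Delta R^{-1/2}\|\leqslant1$ for all $\Delta\in\cZ(\ell_2)$ by Lemma~\ref{lem:cone}\ref{K3}. The Neumann series gives uniformly bounded inverses of $I-G\Delta$.

{\bf Necessity:} Let $\sigma$ be the unit delay. Let $\mathcal{G}$ be the closure of the set of pairs $(\gram G\bw,\gram\bw)$, where $\bw\in\ell_2^m$ has finite support and unit norm. This set is compact. It is also convex, because the cross terms in the Gram matrices associated with $\sqrt\theta\,\bw_1+\sqrt{1-\theta}\,\sigma^T\bw_2$ vanish as $T\to\infty$.

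If $\mathcal{G}\cap\cK=\emptyset$, then strict separation and Lemma~\ref{lem:cone}\ref{K2},~\ref{K3} give $(Q,R)\in\cD$ and $\varepsilon>0$ with
\[\ip{G\bw}{RG\bw}-\ip{\bw}{Q\bw}\leqslant-\varepsilon\|\bw\|^2\]
for all $\bw$. This yields~\eqref{eq:fdi} by Parseval's identity. It remains to show that a pair $(V,W)\in\mathcal{G}\cap\cK$ rules out uniform robust stability. Note that $\tr W=1$, so $V\neq0$ by the definition of $\cK$.

We claim that, for each $\varepsilon>0$, there are signals $\bv,\bw$ supported in a window $\{0,\dots,T-1\}$ with
\[\gram\bv=V,\quad\gram\bw=W,\quad\|G\bw-\bv\|\leqslant\varepsilon.\]
Indeed, choose a finitely supported $\bw'$ whose pair is close to $(V,W)$. Take $T\geqslant n+m$ so large that the window contains the support of $\bw'$ and the truncation $\bv'$ of $G\bw'$ is close to $G\bw'$. Viewed as matrices with $T$ columns, $\bv'=(\gram\bv')^{1/2}J$ and $\bw'=(\gram\bw')^{1/2}J'$, where $J$ and $J'$ have orthonormal rows. Put $\bv=V^{1/2}J$ and $\bw=W^{1/2}J'$. The claim follows from continuity of the square root and boundedness of $G$.

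By Lemma~\ref{lem:cone}\ref{K1}, $\bw=\bZ\bv$ for some $\bZ\in\cZ(\R^T)$. Let $\Delta$ apply $\bZ$ to each successive window of length $T$ and delay the result by $T$ steps. Then $\Delta$ is causal and belongs to $\cZ(\ell_2)$. For $\bx=\sum_{j=0}^{N-1}\sigma^{jT}\bv$, we have
\[
(I-G\Delta)\bx=\bv-\sigma^{NT}\bv-\sum_{j=1}^N\sigma^{jT}(G\bw-\bv).
\]
With $\varepsilon=1/N$, the right-hand side has norm at most $2\sqrt{\tr V}+1$, whereas $\|\bx\|=\sqrt{N\tr V}$. Since $N$ is arbitrary, no common bound on the inverses exists.\hfill\qed

\subsection{Proof of Corollary~\ref{cor:synth}}
For $P\succ0$ and $L=FP$, define
\[
M=\diag(P-I,0)-\Psi P^{-1}\Psi^\top,\qquad\Psi=\begin{bmatrix}\Theta^\top\\I\end{bmatrix}\begin{bmatrix}P\\L\end{bmatrix}.
\]
Then $M_{22}\preccurlyeq0$, and for $[A\ B]^\top=\Theta+Z$ we have
\[M[Z]=P-I-(A+BF)P(A+BF)^\top.\]
Every solution of~\eqref{eq:synth} has $P\succcurlyeq I$, and by a Schur complement~\eqref{eq:synth} is equivalent to $M\succcurlyeq\diag(R,-Q)$. Both assertions follow from Theorem~\ref{thm:main}.\hfill\qed

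\end{document}
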